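# The Complexity of Verifying Feedforward Neural Networks with Run-Time Scaled Quantisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of verifying ReLU networks against linear specifications when activations are quantised with a scale computed at run time. Under the common absmax rule, each layer divides its input by the largest absolute entry and rounds to $b$ bits. We show that this alone makes reachability NEXPTIME-complete when $b$ is given in binary. When $b$ is given in unary, reachability is NP-complete for one fixed network. Safety at all bit-widths is undecidable, again for one fixed network. The lower bounds hold for bias-free networks of constant depth with weights in $\{-1,0,1\}$ that compute the zero function in exact arithmetic. If the scale is rounded up to a power of two, all three reachability problems are in NP. Hence quantisation can make verification provably harder without any bit-level specification, and whether it does depends on how the scale is chosen.

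## 1 Introduction

Feedforward Neural Networks (FNN) are usually verified in exact arithmetic and deployed in quantised form. A guarantee for the former need not hold for the latter, cf. [Jia and Rinard, 2021; Szász et al., 2025]. This raises the question of how much more it costs to verify the network that actually runs.

The standard verification task is *reachability*: is there an input satisfying given linear constraints whose output satisfies other given linear constraints? In exact arithmetic this is NP-complete [Katz et al., 2017; Sälzer and Lange, 2021]. Henzinger et al. [2021] proved PSPACE-hardness for quantised FNN, using bit-vector specifications and bit-widths given in binary. Alsmann, Lange and Sälzer [2026] attribute this increase to the specifications. For linear specifications they report NP-completeness in fixed- and floating-point arithmetic under both encodings of the bit-width, and conclude that quantisation causes no asymptotic overhead.

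In these works the representable numbers are fixed before the network sees its input. Many deployed schemes work differently, cf. [Dettmers et al., 2022; Yao et al., 2022; Ma et al., 2024]. They rescale each activation vector so that its largest absolute entry becomes the largest available integer, and then round. This is called *absmax* quantisation. Other formats also compute the scale at run time but restrict it to powers of two, cf. [Rouhani et al., 2023]. Practitioners call such schemes dynamic. Since Alsmann et al. use that word for a format given as part of the input, we speak of *run-time scaling*.

We show that the two kinds of scale behave very differently. Power-of-two scales keep reachability in NP, even when the bit-width is left unspecified. Absmax scales make it NEXPTIME-complete for a binary bit-width and undecidable for an unspecified one. Since NP $\neq$ NEXPTIME, the binary problem has no polynomial-time reduction to the verification of exact networks. There is a gap for unary bit-widths too. For a fixed network, verification takes polynomial time with exact arithmetic or power-of-two scales, but can be NP-hard with absmax scales.

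The lower bounds come from one simulation theorem: absmax networks of constant depth can check arbitrary Diophantine equations. The quantiser contains a division, but this does not directly give the network a multiplication. All neurons of a layer are divided by the same number, so no unscaled copy survives for comparison. We use the rounding errors as divisibility tests and undo each test with a second rescaling. Three such tests with suitable moduli force a product. Expressing products through divisibility by neighbouring numbers is a classical idea, cf. [Robinson, 1949]. The additional difficulty here is that the moduli are not available to the network, which must nevertheless certify that they are large.

Section 2 fixes definitions and Section 3 states the decision problems. Section 4 treats power-of-two scales, and Section 5 proves the results for absmax scales. Section 6 discusses their scope.

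## 2 Preliminaries

**Numbers and rounding.** Rational numbers are written as fractions in binary, and $\|\mathbf y\|=\max_i|y_i|$. The function $\operatorname{rnd}$ rounds entrywise to the nearest integer. It resolves ties by one of the usual rules: to even, away from zero, or towards zero. All results hold for each of these rules.

**Run-time scaled quantisers.** A *bit-width* $b\ge1$ counts magnitude bits. Throughout, $q=2^b-1$. For $\mathbf y\ne\mathbf 0$, the *absmax scale* is $s=\|\mathbf y\|/q$. The *power-of-two scale* is the least $s=2^\eta$, $\eta\in\mathbb Z$, with $s\geq\|\mathbf y\|/q$. In both cases the entries of $\operatorname{rnd}(\mathbf y/s)$ lie in $[-q,q]$ and are called the *codes* of $\mathbf y$. We set
$$\operatorname{quant}_b(\mathbf y)=s\cdot\operatorname{rnd}(\mathbf y/s).$$
The zero vector has codes $0$ and is left unchanged.

**Feedforward neural networks.** An FNN $N$ of depth $k$ is a sequence of $k$ layers $\mathbf y\mapsto\operatorname{relu}(\mathbf W\mathbf y+\mathbf c)$ with rational weights $\mathbf W$ and biases $\mathbf c$. Its quantised version $N|_b$ has the layers
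$$\mathbf y\mapsto\operatorname{relu}(\mathbf W\cdot\operatorname{quant}_b(\mathbf y)+\mathbf c).$$
Thus there is one scale per layer, and all layers use the same bit-width. Everything apart from $\operatorname{rnd}$ is computed exactly.

**Linear programs.** A linear program (LP) is a conjunction of strict and non-strict linear inequalities with rational coefficients. Its feasibility over $\mathbb Q$ is decidable in polynomial time.

**Diophantine systems.** A *Diophantine system* is a finite set of equations of the forms $u_i=1$, $u_i+u_j=u_k$ and $u_i\cdot u_j=u_k$ over $\mathbb N$. Additional unknowns allow it to express polynomial equations, inequalities and congruences. Powers with a constant exponent given in binary take polynomially many equations, by repeated squaring.

We use the following known results.

**Proposition 1.**

- (a) [Manders and Adleman, 1978] Given positive integers $a_1,a_2,a_3$, it is NP-hard to decide whether $a_1u^2+a_2u'=a_3$ has a solution in $\mathbb N$.
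- (b) [Matiyasevich, 1970] Every recursively enumerable subset of $\mathbb N$ is the set of values of one unknown in the solutions of some Diophantine system.
- (c) [Chistikov et al., 2024] Solvability over $\mathbb Z$ of conjunctions of linear inequalities in terms $u$, $2^u$ and $(u\bmod 2^{u'})$, where $u,u'$ are variables, is in NP.
- (d) [Lenstra, 1983] Integer linear programs with a fixed number of variables are solvable in polynomial time.
- (e) [Bel'tyukov, 1976; Lipshitz, 1978] The existential theory of $\mathbb Z$ with addition, order and divisibility is decidable.

## 3 Verifying Run-Time Scaled FNN: Overview

We consider three problems for each scale rule $\sigma\in\{\mathrm{abs},\mathrm{pow}\}$. The first two follow the distinction between unary and binary bit-widths made by Alsmann et al. [2026].

**$\mathrm{Reach}^\sigma_{\mathrm{un}}$:** given an FNN $N$, LPs $L_1,L_2$ and a bit-width $b$ in unary, is there a rational input $\mathbf x$ satisfying $L_1$ for which $N|_b(\mathbf x)$ satisfies $L_2$?

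**$\mathrm{Reach}^\sigma_{\mathrm{bin}}$:** the same question with $b$ in binary.

A network is often verified before its bit-width is chosen. One then wants safety at every bit-width, which is the complement of the third problem.

**$\mathrm{Reach}^\sigma_{\exists}$:** given $N,L_1,L_2$, is there a bit-width $b$ at which the answer is positive?

We also consider these problems *for a fixed FNN*, meaning that $N$ is not part of the input.

The lower bounds need only very restricted networks. Call an FNN *plain* if it has depth 29, no biases, weights in $\{-1,0,1\}$, and a single output that is identically $0$ in exact arithmetic. Such weights are unchanged by absmax quantisation at any bit-width. Any non-zero output of a plain FNN is therefore caused by the quantisation of activations.

## 4 Verifying FNN with Power-of-Two Scales

In exact arithmetic, a fixed FNN has constantly many activation patterns, so it can be verified with constantly many LPs. Power-of-two scales preserve both this polynomial bound and the general NP bound.

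**Theorem 2.** *$\mathrm{Reach}^{\mathrm{pow}}_{\mathrm{un}}$, $\mathrm{Reach}^{\mathrm{pow}}_{\mathrm{bin}}$ and $\mathrm{Reach}^{\mathrm{pow}}_{\exists}$ are in NP. For every fixed FNN, $\mathrm{Reach}^{\mathrm{pow}}_{\mathrm{un}}$ is in P.*

*Proof.* Multiply all values of a computation by $2^E$, where $E\geq 0$ is a variable large enough to make every scale an integer. The biases and the constants of $L_1,L_2$ acquire the factor $2^E$. A non-zero vector $\mathbf y$ is quantised to $\hat{\mathbf y}$ with scale $2^\eta$ iff
$$2^{\eta+b}-2^\eta<2\|\mathbf y\|\le2(2^{\eta+b}-2^\eta),\qquad \hat y_j\bmod2^\eta=0,\qquad 2|y_j-\hat y_j|\le2^\eta$$
for all $j$, and ties are resolved correctly. The last requirement is either a sign condition or $\hat y_j\bmod 2^{\eta+1}=0$.

Guess all signs, the activation pattern, the ties, and a largest entry of each vector. What remains is a conjunction as in Proposition 1(c), in which $b$ is either a variable or fixed by an equation. The only variables not ranging over integers are the inputs.

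For fixed values of the other variables, the inputs satisfy an LP with an integer matrix of polynomial size and integer right-hand sides. If it is feasible, intersect its closure with an integer box containing a solution. The barycentre of a maximal affinely independent set of vertices lies in the relative interior, so it is a solution too. By Cramer's rule it has a common denominator of polynomial length. We guess this denominator and apply Proposition 1(c).

Now let $N$ be fixed and $b$ unary, and omit the factor $2^E$. There are constantly many guesses of signs, patterns, ties and largest entries. Eliminate the inputs by Fourier–Motzkin elimination, which takes polynomial time in fixed dimension. Write each quantised value of layer $i$ as a code times $2^{\eta_i}$, and put $\eta_0=0$. Apart from bounds and parity conditions on the codes, each constraint now prescribes the sign of a sum $\sum_i c_i2^{\eta_i}$. Here the $c_i$ are affine functions of the codes with integer coefficients.

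Choose a polynomially bounded $G$ such that always $\sum_i|c_i|<2^G$. Suppose the sorted exponents have a gap of at least $G$. The sign of each sum is then that of its part above the gap, or that of its part below if the upper part vanishes. So every larger gap can be shrunk to $G$, and we may assume $|\eta_i|\le kG$. This leaves polynomially many tuples of exponents. Each gives an integer linear program with constantly many variables, to which Proposition 1(d) applies. ∎

## 5 Verifying FNN with Absmax Scales

From now on, all scales are absmax scales. Let $B$ denote the input specification $x_0=1\wedge\bigwedge_{i\geq1}0\le x_i\le1$.

**Theorem 3.**

1. *$\mathrm{Reach}^{\mathrm{abs}}_{\mathrm{bin}}$ is NEXPTIME-complete.*
2. *$\mathrm{Reach}^{\mathrm{abs}}_{\mathrm{un}}$ is NP-complete, and it is NP-hard for a fixed FNN.*
3. *$\mathrm{Reach}^{\mathrm{abs}}_{\exists}$ is complete for the recursively enumerable sets, also for a fixed FNN.*

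*All lower bounds hold for plain FNN and the output specification $y>0$. In (1), the input specification can be taken to be $B$.*

The lower bounds follow from a simulation of Diophantine systems.

**Theorem 4.** *From a Diophantine system $S$ with unknowns $u_1,\dots,u_n$ one can compute in polynomial time a plain FNN $N_S$ with the following properties.*

- *(a) For every $b$ and every $\mathbf x$ satisfying $B$ with $N_S|_b(\mathbf x)>0$, the numbers $u_i=\operatorname{rnd}(qx_i)$, $1\le i\le n$, solve $S$.*
- *(b) Let $\mathbf u$ solve $S$ with all $u_i<2^\ell$, $\ell\ge1$, and let $b\ge8\ell n^2+20$ be a multiple of $4$. Then $N_S|_b(\mathbf x)>0$ for some $\mathbf x$ satisfying $B$ with $x_i=u_i/q$ for $1\le i\le n$.*

The depth of our construction grows with the number of distinct multipliers in $S$. We first reduce this number to two by Kronecker substitution.

**Lemma 5.** *From $S$ one can compute in polynomial time a system $S'$ over $\mathbb N$ whose solutions project onto those of $S$. It consists of linear inequalities with coefficients and constants in $\{-2,\dots,2\}$, and of equations $\gamma_i=w_i\alpha_i$ between unknowns, where each $w_i$ is one of two distinguished unknowns $t,z$. Every solution of $S$ below $2^\ell$ extends to one of $S'$ with all values at most $2^{2\ell n^2}$.*

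*Proof.* Add unknowns $t,\tau,z,z'$ and $p_{ij}$ with $\tau=t\cdot t$, $u_i<t$, $p_{ij}<\tau$ and
$$z=\sum_iu_i\tau^{i-1},\qquad z'=\sum_ju_j\tau^{n(j-1)},\qquad z\cdot z'=\sum_{i,j}p_{ij}\,\tau^{(i-1)+n(j-1)}.$$
By Horner's rule, the three sums need only additions and multiplications by $t$. Since $u_iu_j<\tau$, comparing digits in base $\tau$ gives $p_{ij}=u_iu_j$. Replace each equation $u_iu_j=u_k$ by $p_{ij}=u_k$. For $t=2^\ell$, all values are at most $\tau^{n^2}$. ∎

**Computing on codes.** All layers below are bias-free. If the vector entering a layer has codes $\mathbf k$, the layer outputs a positive multiple of $\operatorname{relu}(\mathbf W\mathbf k)$. We call the entries of $\operatorname{relu}(\mathbf W\mathbf k)$ its *raw values*. If the largest raw value is $M>0$, the next quantiser gives a raw value $r$ the code $\operatorname{rnd}(qr/M)$. We can therefore ignore scales and work with integers. A layer is *exact* if $M=q$, in which case its codes equal its raw values.

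A *register* is a neuron or a sum of two neurons of one layer, and it *holds* the corresponding code or sum of codes. In particular, one layer can compute a register $|\varphi|=\operatorname{relu}(\varphi)+\operatorname{relu}(-\varphi)$.

A *flag* is a register that, once created, is only copied from layer to layer with a positive weight. A flag holding $0$ keeps that value whatever the other neurons do.

A layer is in *normal state* if a register $Q$ holds $q$, a register $e$ holds $1$, and all registers other than $Q$ hold at most $q/16$.

**Lemma 6.** *For $|\theta|\le q/2$, the number $|\operatorname{rnd}(q/2+\theta)+\operatorname{rnd}(q/2-\theta)-q|$ is $1$ if $\theta\in\mathbb Z$, and $0$ otherwise.*

*Proof.* Recall that $q$ is odd. If $\theta\notin\mathbb Z$, there is no tie and the two rounding errors cancel. If $\theta\in\mathbb Z$, both arguments are positive half-integers. Their integer parts sum to $q-1$ and so have the same parity. Each tie rule therefore rounds both in the same direction. ∎

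The network has three kinds of modules. The first creates the unit $e$ and checks linear conditions.

**Lemma 7.** *Let $\Phi$ be a set of non-strict linear inequalities with integer coefficients in the input codes $k_0,\dots,k_d$. Suppose it includes $16\le k_0$ and $16k_i\le k_0$ for all $i\geq1$. There are four layers creating a flag $f$ such that, for every input satisfying $B$:*

- *if the codes satisfy $\Phi$, the fourth layer is in normal state, holds the input codes, and has $f=1$;*
- *otherwise $f=0$.*

*Without quantisation, $f$ is identically $0$.*

*Proof.* Under $B$ we have $k_0=q$, which serves as $Q$. The first layer has raw values $2k_0,\dots,2k_d$ and $k_0$. Their codes are $k_0,\dots,k_d$ and $h=\operatorname{rnd}(q/2)$. The next three layers copy the $k_i$, and copy $e$ once it exists. In addition:

- the second layer computes $e=|2h-Q|=1$ and is exact;
- the third computes a *violation* $\operatorname{relu}(\varphi)$ for each inequality $\varphi\le0$ of $\Phi$, writing constants as multiples of $e$;
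- the fourth computes $f=\operatorname{relu}(e-\text{sum of all violations})$.

If $\Phi$ holds, these layers are exact and $f=1$. Otherwise, either the third layer is exact or its largest raw value is a violation exceeding $q$. In both cases some violation has code at least $1$ and $e$ has code at most $1$, so $f=0$. Without quantisation $2h=Q$, hence $e=f=0$. ∎

The second module is the core of the construction. It performs any number of divisibility tests and then restores all registers.

**Lemma 8.** *Let $U\neq Q$ be a register and let $\varphi_1,\dots,\varphi_m$ be integer linear forms in the registers. There are two layers with the following effect on every normal state in which all $|\varphi_i|\le q/4$. They produce a normal state with the same register contents and new flags $I_1,\dots,I_m\in\{0,1\}$, where*
$$I_i=1\iff (q-U)\mid q\varphi_i .$$

*Proof.* The first layer has raw values
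$$2(Q-U),\qquad (Q-U)\pm2\varphi_i,\qquad 4r\ \text{ for every register }r\ne Q.$$
All are non-negative, and the first is largest. Put $\lambda=2q/(q-U)$. Their codes are, respectively,
$$Q'=q,\qquad k_i^\pm=\operatorname{rnd}\Big(\frac q2\pm\frac{q\varphi_i}{q-U}\Big),\qquad r'=\operatorname{rnd}(\lambda r).$$

The second layer has raw values
$$M=2Q'+U',\qquad \operatorname{relu}\big(\pm2(k_i^++k_i^--Q')\big),\qquad r'.$$
We have $2q\le M\le3q$. Thus $M$ is largest and gets the code $q$, and it becomes the new $Q$. From $\lambda q=2q+\lambda U$ we obtain $|M-\lambda q|\le\frac12$. Hence
$$\Big|\frac{qr'}M-r\Big|=\frac{|q(r'-\lambda r)+r(\lambda q-M)|}M\le\frac{q/2+q/32}{2q}<\frac12 ,$$
so $r'$ gets the code $r$.

A raw value $2$ gets the code $1$, because $\frac23\le 2q/M\le1$. By Lemma 6, the two neurons belonging to $\varphi_i$ therefore sum to $I_i$. ∎

These tests are useful only when $U$ is much smaller than $q$. The third module provides the required gap by checking that two neighbouring numbers divide $q$. It also combines the flags.

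**Lemma 9.** *Let $v\neq Q$ be a register. There are six layers with a single output such that:*

- *(a) if some flag holds $0$, the output is $0$, from any state and also without quantisation;*
- *(b) from a normal state with $v\ge2$ and all flags equal to $1$, the output is positive iff both $v$ and $v+2$ divide $q$.*

*Proof.* For a linear form $m$, consider the following pair of layers. The first has raw values $2m$, which becomes the new $Q$, then $m\pm2e$, and $2r$ for each register $r$ that is kept. Let $k^\pm$ be the codes of $m\pm2e$. The second layer copies $Q$ and the kept registers, and creates the flag $|k^++k^--Q|$.

Suppose $m\ge2e>0$ and $m\ge r$ for all kept $r$. Then $Q$ holds $q$, the second layer is exact, and $r$ becomes $\operatorname{rnd}(qr/m)$. By Lemma 6, the new flag is $1$ if $qe/m\in\mathbb Z$ and $0$ otherwise.

Layers one and two are this pair for $m=v+2e$, keeping $v$, $e$ and all flags. Layers three and four are this pair for $m=v$, keeping all flags. Call the flags they create $J_1$ and $J_2$. Layer five copies $Q$ and $J_2$, and computes $D_F=\operatorname{relu}(J_2-F)$ for every other flag $F$. The output is $\operatorname{relu}(J_2-\sum_FD_F)$.

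If a flag $F\neq J_2$ holds $0$, then $D_F$ and the copy of $J_2$ have equal values, and thus equal codes. The output is then $0$. This proves (a), and it proves (b) in the case $v+2\nmid q$, where $J_1=0$.

Otherwise $\mu=q/(v+2)$ is a positive integer and $J_1=1$. After two layers, $v$, $e$ and the old flags have been multiplied by exactly $\mu$. In the second pair we thus have $m=\mu v\le q$, so all flags stay positive, and $J_2$ indicates whether $q\mu/(\mu v)=q/v$ is an integer. Layer five is exact and all $D_F$ vanish. The raw output is $J_2$. ∎

We can now assemble the network.

*Proof (of Thm. 4).* Take $S'$ from Lemma 5. Besides $x_0$, the network has one input for each unknown of $S'$, starting with $u_1,\dots,u_n$. It has further inputs for the auxiliary unknowns

- $A$ and $v$,
- $X_i$ for each equation $\gamma_i=w_i\alpha_i$,
- $U_{w,j}$ for the nine pairs of a symbol $w\in\{0,t,z\}$ and $j\in\{1,2,3\}$.

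We identify each unknown with the code of its input.

Start with Lemma 7. Besides the bounds required there, $\Phi$ contains the inequalities of $S'$ and
$$v\ge2,\qquad1\le U_{w,j}\le v,\qquad\alpha_i\le v .$$
Next apply Lemma 8 nine times, testing the following forms:
$$\begin{array}{lll}
\text{with }U_{0,j}: & A-je, & X_i-j\alpha_i\quad\text{for all }i;\\[2pt]
\text{with }U_{w,j},\ w\in\{t,z\}: & A-w-je, & X_i-\gamma_i-j\alpha_i\quad\text{for all $i$ with multiplier }w.
\end{array}$$
In a normal state these forms have absolute value at most $q/4$. Finish with Lemma 9.

This gives $4+18+6=28$ bias-free layers with integer weights of absolute value at most $16$. Prepend a layer that copies the inputs, and replace every hidden neuron by $16$ identical copies. This changes no maximum and no code. A weight $c$ can now be realised by $|c|$ weights $\pm1$. By Lemmas 7 and 9(a), the output without quantisation is identically $0$. So $N_S$ is plain.

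*Property (a).* Suppose the output is positive. By Lemma 9(a), no flag is $0$. In particular $f\ne0$, so $\Phi$ holds, and each application of Lemmas 8 and 9 starts in a normal state. Hence all tests succeed, and $v$ and $v+2$ divide $q$. These two numbers are odd and therefore coprime, which gives
$$v(v+2)\le q .$$

It remains to prove $\gamma_i=w_i\alpha_i$. Fix $i$, and let $(w,\gamma)$ be either $(0,0)$ or $(w_i,\gamma_i)$. For $j=1,2,3$ put
$$m_j=\frac{q-U_{w,j}}{\gcd(q,U_{w,j})}\ \ge\ \frac q{U_{w,j}}-1\ \ge\ \frac qv-1\ >\ v .$$
The condition $(q-U_{w,j})\mid q\varphi$ is equivalent to $m_j\mid\varphi$. So $m_j$ divides both $A-w-j$ and $X_i-\gamma-j\alpha_i$. It therefore divides
$$\Delta=(X_i-\gamma-j\alpha_i)-\alpha_i(A-w-j)=X_i-\gamma-(A-w)\alpha_i ,$$
which does not depend on $j$.

The numbers $m_1,m_2,m_3$ divide three consecutive integers. Hence $m_2$ is coprime to the other two, and $\gcd(m_1,m_3)\le2$. It follows that
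$$\operatorname{lcm}(m_1,m_2,m_3)\ \ge\ \frac12\Big(\frac qv-1\Big)v^2=\frac{(q-v)v}2\ >\ \frac{qv}8 .$$
On the other hand, $\alpha_i\le v$ and all registers involved hold at most $q/16$, so
$$|\Delta|\le\max(X_i+w\alpha_i,\ \gamma+A\alpha_i)\le\frac{(1+v)q}{16}\le\frac{qv}8 .$$
Thus $\Delta=0$. The choice $(0,0)$ yields $X_i=A\alpha_i$, and the choice $(w_i,\gamma_i)$ then yields $\gamma_i=w_i\alpha_i$. So the codes solve $S'$, and $u_1,\dots,u_n$ solve $S$.

*Property (b).* Extend $\mathbf u$ to a solution of $S'$ bounded by $C=2^{2\ell n^2}$. The number $g=2^{b/4}-1$ divides $q$, and $g\ge32C-1\ge16(C+1)$. Set
$$v=2^{b/2}-1=g(g+2),\qquad A=q/g,\qquad X_i=A\alpha_i,\qquad U_{w,j}=g(w+j).$$
Let $x_0=1$, and let every other input be its intended code divided by $q$.

Then $q=v(v+2)$. The numbers $A$, $X_i$ and $v$ are at most $q/16$, and all other unknowns are at most $v$. So $\Phi$ holds. Every form tested with $U_{w,j}$ is a multiple of $A-w-j$. Since $q-U_{w,j}=g(A-w-j)$ and $g\mid q$, all tests succeed. By Lemma 9(b), the output is positive. ∎

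For binary bit-widths we need Diophantine systems that are hard to solve but have solutions of at most exponential length. A closely related result is the recent NEXPTIME-completeness of prequadratic constraints [arXiv:2612.34346], and we claim no priority for the next lemma. The appendix proves it in the form we use.

**Lemma 10.** *For every language in NEXPTIME, one can compute from a word in polynomial time a Diophantine system $S$ and a number $\ell$ in binary with the following property. If the word is in the language, $S$ has a solution below $2^\ell$. Otherwise $S$ has no solution.*

*Proof (of Thm. 3).* For the upper bounds, guess the activation pattern and, for each quantiser, its codes and the position and sign of a largest entry. Treat the inputs and the scales as rational variables. A quantiser with non-zero input $\mathbf y$ and codes $\mathbf k$ is described by
$$s>0,\qquad qs=\|\mathbf y\|,\qquad (k_j-\tfrac12)s\le y_j\le(k_j+\tfrac12)s,$$
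where $k_j$ and the tie rule determine which inequalities are strict. Its output is $s\mathbf k$. Given the guesses, this is an LP of size polynomial in $b$ and in the size of $N,L_1,L_2$. We obtain membership in NP for unary $b$ and in NEXPTIME for binary $b$. Trying all $b$ gives recursive enumerability.

For the lower bound in (1), take $S$ and $\ell$ from Lemma 10. Output $N_S$, the specifications $B$ and $y>0$, and $b=8\ell n^2+20$. The reduction is correct by Theorem 4.

For a fixed network, a parameter $a\in\mathbb N$ must be passed through the specification. To force an unknown $u_3$ to equal $a$, add fresh unknowns $u_1,u_2$ to $S$ with $u_2=u_3u_1$ and $u_1\ge u_3+2$. Add $x_2=ax_1$ to the input specification. The codes then satisfy
$$|u_3-a|\,u_1=|u_2-au_1|\le\frac{a+1}2 .$$
If $u_3\ne a$, the left-hand side is at least $|u_3-a|+u_3+1\ge a+1$, which is impossible. Conversely, for $u_3=a$ the values $u_1=a+2$ and $u_2=a(a+2)$ meet all requirements, and the input of Theorem 4(b) satisfies $x_2=ax_1$. The network does not depend on $a$.

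For (2), let $S$ express $a_1u^2+a_2u'=a_3$, and pass $a_1,a_2,a_3$ in this way. If the equation is solvable, then $S$ has a corresponding solution whose bit-length is linear in that of the parameters. A suitable $b$ can therefore be written in unary, and Proposition 1(a) gives NP-hardness.

For (3), let $S$ define the halting set according to Proposition 1(b), and pass the candidate $a$ as a parameter. If $a$ is not in the set, the network is safe at every bit-width. If it is, the network is unsafe at all sufficiently large multiples of $4$. ∎

The last argument also shows that safety at all sufficiently large bit-widths is undecidable. Moreover, the least unsafe bit-width has no computable bound in terms of the specification.

The construction exploits ties and the factorisation of $q$. Neither is needed in *block-wise* quantisation, cf. [Dai et al., 2021], where each vector is cut into consecutive blocks of a fixed size and each block has its own absmax scale. The appendix proves the following.

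**Proposition 11.** *For every block size of at least two, statements (1)–(3) of Theorem 3 hold for block-wise quantisation. The lower bounds hold at depth three and do not depend on how ties are resolved.*

Undecidability does depend on the layers not choosing their numbers of levels freely.

**Proposition 12.** *Given $N,L_1,L_2$ and $q_0\ge1$, it is decidable whether $L_2$ is reachable from $L_1$ when each layer may use its own arbitrary integer $q_i\ge q_0$ in place of $q$.*

*Proof.* Multiply all values and scales by a common denominator. It becomes a positive integer variable replacing the constant $1$. A quantiser with non-zero input is then described by
$$s>0,\qquad s\mid\|\mathbf y\|,\qquad q_0s\le\|\mathbf y\|,\qquad s\mid\hat y_j,\qquad2|y_j-\hat y_j|\le s,$$
with a sign condition or $2s\mid\hat y_j$ at ties. Proposition 1(e) applies. ∎

## 6 Outlook

| | fixed FNN, $b$ unary | $b$ unary | $b$ binary | some $b$ |
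|---|---|---|---|---|
| power-of-two scales (Thm. 2) | in P | in NP | in NP | in NP |
| absmax scales (Thm. 3) | NP-complete | NP-complete | NEXPTIME-complete | undecidable |

*Table 1: Reachability with linear specifications. In the first column, the upper bounds hold for every FNN and the lower bound for a particular one.*

Table 1 shows that the choice of scale alone can move verification from NP to NEXPTIME-completeness and to undecidability. For a designer who wants guarantees independent of the bit-width, this favours power-of-two scales. With absmax scales, every sound and terminating method for such guarantees must be incomplete. Proposition 12 gives one such method.

The results have limits. They concern growth in the bit-width, and for any constant $b$ reachability is in NP. The specifications have no margin, and the outputs that satisfy $y>0$ are very small. Theorem 4 also assumes that $qr/M$ is rounded correctly, as with an integer division. Multiplying by a rounded reciprocal is a different arithmetic, which we have not analysed.

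Two questions remain. The depth 29 is unlikely to be optimal, and we do not know the least depth at which undecidability occurs. Furthermore, Lemma 9 needs divisors of $2^b-1$, so with one scale per layer it is open whether the lower bounds hold at bit-widths for which $2^b-1$ is prime.

## A Omitted proofs from Section 5

*Proof (of Lemma 10).* We reduce from torus tiling, which is NEXPTIME-hard [Börger et al., 1997, Sect. 6.1]. An instance consists of a set of tiles with horizontal and vertical compatibility relations, a number $n$ in unary, and a word of tiles. It asks for a tiling of the $2^n\times2^n$ torus whose first row starts with that word. Following Manders and Adleman [1978], we use a quadratic congruence to make independent binary choices modulo many prime powers.

*Parameters.* Number the cells $0,\dots,K-1$, where $K=4^n$, and number the tiles from $0$. Put $R=2^r$, $s=r(K+1)$ and $L=s^2$. Choose $r\ge2$ so that $R$ exceeds the number of tiles, $R\ge2s$, and $[R,2R)$ contains at least $K$ primes. By Chebyshev's bounds, a polynomially large $r$ suffices.

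A *record* is a tuple $(\pi,c,c',c'',\tau,\tau',\tau'')$ of binary numbers. It is *valid* if

- $\pi$ is a prime in $[R,2R)$;
- $c'$ and $c''$ are the right and upper neighbours of the cell $c$;
- the tiles $\tau'$ and $\tau''$ may be placed to the right of and above the tile $\tau$, respectively;
- $\tau$ is the prescribed tile whenever the initial word covers $c$.

Since primality is in P [Agrawal et al., 2004], a NAND circuit checking validity can be constructed in polynomial time.

*One record per prime.* The system has an unknown $P\ge1$ and an unknown $\varepsilon$ for each wire of the circuit. Modulo $P^{2L}$, require

- $\varepsilon^2\equiv\varepsilon$ for every wire;
- $\varepsilon''+\varepsilon\varepsilon'\equiv1$ for every gate with inputs $\varepsilon,\varepsilon'$ and output $\varepsilon''$;
- $\varepsilon\equiv1$ for the output wire.

Modulo a prime power, the only idempotents are $0$ and $1$. So each prime $p\mid P$ determines a valid record, whose components we index by $p$.

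Let $\kappa=\sum_i2^i\varepsilon_i$, summed over the input wires for $\pi$, and require $P\mid\kappa$. If $p^a$ exactly divides $P$, then $p^a\mid\pi_p$, so $a=1$ and $\pi_p=p$. Thus $P$ is a product of fewer than $R$ distinct primes from $[R,2R)$, and $\kappa\equiv p\pmod{p^{2L}}$ for each of them. Conversely, by the Chinese remainder theorem, every family of valid records with distinct first components arises in this way.

*Summing over the primes.* Let $\upsilon$ be an expression with $\upsilon\equiv a_p\pmod{p^{2L}}$ and $0\le a_p<R^K$ for all $p\mid P$. We claim that the constraints
$$\xi<P^L,\qquad \xi\,\kappa^L\equiv\upsilon\,P^L\big(\kappa^s-(\kappa-1)^s\big)^s\pmod{P^{2L}},$$
$$\Sigma<2^s,\qquad \xi\equiv\Sigma\,P^L\pmod{2^s}$$
have exactly one solution $(\xi,\Sigma)$, and that $\Sigma=\sum_pa_p$.

Put $\rho_p=(p^s-(p-1)^s)^s$. The first congruence is equivalent to $\xi\equiv a_p\rho_p(P/p)^L\pmod{p^L}$ for all $p\mid P$. It determines $\xi$ modulo $P^L$ and is satisfied by
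$$\xi^*=\sum_pa_p\rho_p(P/p)^L .$$
We have $\sum_pa_p<R^{K+1}=2^s$ and
$$\frac{\rho_p}{p^L}=\Big(1-\big(1-\tfrac1p\big)^s\Big)^s\le\Big(\frac sp\Big)^s\le2^{-s}.$$
Hence $\xi^*<P^L$, so $\xi=\xi^*$. Since $p$ is odd, $2^s$ divides $(p-1)^s$, and so $\rho_p\equiv p^L\pmod{2^s}$. Therefore $\xi\equiv P^L\sum_pa_p\pmod{2^s}$. As $P$ is odd, the claim follows.

*The tiling.* The product $\prod_i(1+\varepsilon_i(R^{2^i}-1))$ over the input wires for $c$ is congruent to $R^{c_p}$ modulo $p^{2L}$. The same works for $c'$ and $c''$, and tile numbers are linear in their wires. By the claim, we can require
$$(R-1)\sum_pR^{c_p}=R^K-1,\qquad \sum_p\tau_pR^{c_p}=\sum_p\tau'_pR^{c'_p}=\sum_p\tau''_pR^{c''_p}.$$

There are fewer than $R$ primes, so the first equation says that every cell is $c_p$ for exactly one $p$. The same then holds for $c'_p$ and for $c''_p$. Comparing digits in base $R$, the other equations say that each record correctly names the tiles of its two neighbours. So the system is solvable iff a tiling exists.

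All exponents are constants of polynomial length, so repeated squaring yields a Diophantine system of polynomial size. If a tiling exists, take $P$ to be a product of $K$ primes from $[R,2R)$, and take all wire unknowns below $P^{2L}$. Every expression above then has at most $2^{\mathrm{poly}}$ bits, as do the auxiliary unknowns for inequalities and congruences. This provides $\ell$. ∎

*Proof (of Prop. 11).* The upper bounds are proved as before, with one scale variable per block.

For the lower bounds, note that a block with a single non-zero entry is quantised exactly. By padding with zeros, the network can thus carry non-negative rational variables without error. For $0\le x\le M$, the block $(M,x,0,\dots,0)$ supplies the value
$$\rho(M,x)=\tfrac Mq\operatorname{rnd}(qx/M),\qquad\text{with }\rho(0,0)=0.$$

Any conjunction of non-strict linear constraints on variables and such terms can be checked at depth three. The first layer forms the blocks, the second computes each violation in a block of its own, and the third adds the violations. The input specification enforces non-negativity and the padding, and the output specification is $y=0$. We build multiplication in three steps, using additional inputs as auxiliary variables.

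*Scaling.* Consider the constraints
$$s\ge1,\qquad x'=2x\le M,\qquad 2\rho(M,x)-\rho(M,x')=s.$$
The left-hand side of the last equation is an integer multiple of $M/q$ of absolute value at most $\frac32M/q$. So the constraints imply $M=qs$. Conversely, if $M=qs$ with $s\ge1$ and $b\ge2$, then $x=2s/3$ satisfies them, and no tie occurs. Since $qx=q(x+1)-q\cdot1$, we can multiply any non-negative variable by $q$.

*Divisibility.* For $s\ge1$, the constraints $M=qs$, $w\le M$ and $\rho(M,w)=w$ say that $w/s\in\{0,\dots,q\}$. With $s=1$, they confine a variable to $\{0,\dots,q\}$.

*Products.* For $u,u',u''\in\{0,\dots,q\}$ we have
$$u''=uu'\iff\frac{q^3u+u''}{q^3+u'}\in\{0,\dots,q\},$$
provided $q\ge3$, which we add as a constraint. Indeed, if $u''=uu'$, the quotient is $u$. Conversely, a quotient $j\in\{0,\dots,q\}$ satisfies $q^3|u-j|=|ju'-u''|\le q^2$, so $j=u$ and $u''=uu'$.

For every Diophantine system we thus obtain an instance that is positive at $b$ iff $b\ge2$ and the system has a solution in $\{0,\dots,q\}$. Parameters are passed by fixing inputs. The lower bounds follow from Lemma 10 and Proposition 1(a), (b). ∎
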